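# Exact Task Requirements for Identifying Causal and Spurious Latent Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how many regression tasks are needed to identify $d\ge5$ latent factors that are causes of the target in some tasks and effects of it in others. Chen et al. (2024) prove identifiability up to permutations and scaling under a condition that requires at least $d+1$ tasks. Their theorem also requires a gap between the causal and spurious noise variances, and it replaces the conditional law of the factors by a factorized one. We analyze the exact law. With a variance gap, the factors are identifiable for almost all weights if and only if no two of them play the same role in every task, so the optimal number of tasks is $\lceil\log_2 d\rceil$. Without a gap, the factorized model is never identifiable, but the exact model is, and the optimal number is $\lfloor d/2\rfloor+1$. Both counts remain valid for injective ReLU mixing. We also give an explicit rank condition under which linear algebra recovers the factors despite unknown variances and task-specific hidden confounders.

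## 1 Introduction

Related prediction problems often share their latent factors and differ in how those factors relate to the target. Chen et al. (2024) formalize this in the multi-task linear causal model (MTLCM). In each task, some factors generate the target, and the remaining *spurious* factors are generated by it. Their main result (Theorem 3.8) recovers the factors from a linear mixture, up to permutations and scaling, when the tasks vary enough.

That result leaves three questions open. Its variability condition needs more tasks than factors and comes with no lower bound. The condition cannot hold when causal and spurious noise have equal variances. Finally, the causes of a target become dependent once the target is observed, whereas the theorem assumes a conditionally factorized law. This difference matters: the variability condition can hold while the causal process is unidentifiable (Proposition 4.1).

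We address all three questions by working with the conditional law that the causal process induces.

### 1.1 Contributions

1. For unequal variances, we give a *necessary and sufficient* condition on the task structure. It reduces the number of tasks from $d+1$ to the optimal $\lceil\log_2d\rceil$, without the factorized prior (Theorem 3.3).
2. For equal variances, we show that the causal structure alone identifies the factors, and that the optimal number of tasks is *exactly* $\lfloor d/2\rfloor+1$ (Theorem 3.4).
3. We extend both results to piecewise affine mixing. This bypasses the first stage of Chen et al., which itself needs $d$ tasks (Corollary 3.6).
4. We give a deterministic recovery theorem that contains their Theorem 3.8 and covers hidden confounders, which their model excludes (Theorem 3.7).

### 1.2 Organization of the Paper

Section 2 discusses earlier work and the ideas we borrow. Section 3 states the model and the results. Section 4 gives two examples, and Section 5 concludes. The longer proofs are in the appendices.

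## 2 Related Work

### 2.1 Second-Order ICA and Conditional Priors

Uncorrelated sources can be separated when no two of their variance profiles are proportional (Pham & Cardoso, 2001; Afsari, 2008). This classical criterion already gives a logarithmic task count for the *factorized* MTLCM, and we claim no novelty there. It does not apply to the exact model, whose conditional covariances are not jointly diagonalizable in general. Rothenhäusler et al. (2015) allow confounding, provided it stays the same across environments.

Khemakhem et al. (2020) and Lu et al. (2022) treat non-linear mixing with exponential family priors. They need as many independent changes as there are sufficient statistics. In our model the conditional covariance changes only with the task, so this means more than $d$ tasks. Lachapelle et al. (2023) use sparsity of the predictors, with task weights that span the latent space.

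### 2.2 Identifiability from Few Environments

Buchholz et al. (2023) identify Gaussian latent causal models from one intervention per node. Logarithmic counts are known with other kinds of data. Lippe et al. (2023) use distinct binary interaction patterns in time series whose factors are independent given the past. Lee et al. (2026) use $O(\log d)$ interventions on a fixed graph that set their targets to zero, together with two noise regimes having $d$ distinct variance ratios. Cao et al. (2026) obtain the sharp count $\lceil\log_2(d+1)\rceil$ from paired observations of the same unit.

These results do not cover our setting. Our samples are unpaired, the covariances have full rank, the noise variances of the factors take at most two values, and edges reverse between tasks.

### 2.3 Geometric Approaches to Identifiability

Our proofs adapt several known ideas. Comparing the tangent spaces of two equivalent generic configurations comes from rigidity theory (Connelly, 2005). So do the uses of redundant constraints and of mod 2 degree (Hendrickson, 1992; Gortler et al., 2010). Theorem 3.7 uses the commutator of Strassen (1983), and follows Koiran (2024) in intersecting ranges of commutators. The passage from linear to piecewise affine mixing follows Kivva et al. (2022).

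## 3 Identifiability from the Fewest Tasks

### 3.1 Problem Formulation

There are $T$ tasks and $d\ge5$ factors. A *design* is an array $c\in\{0,1\}^{T\times d}$, where $c_{t,i}=1$ if factor $i$ is causal in task $t$ and $c_{t,i}=0$ if it is spurious. The *role pattern* of factor $i$ is $(c_{1,i},\dots,c_{T,i})$. Let $s=\sigma_s^2>0$ be the spurious noise variance, and put
$$C_t=\operatorname{diag}(c_t),\qquad \Lambda_t=C_t+s(I-C_t)=\operatorname{diag}(\lambda_{t,1},\dots,\lambda_{t,d}).$$

In task $t$, the data generating process of Chen et al. is
$$n\sim\mathcal N(0,\Lambda_t),\qquad y=w_t^\top n+\epsilon,\qquad z=n+\gamma_ty,\qquad h=Az+\sigma_o\xi. \tag{1}$$
Here $w_t$ is supported on the causal factors, $\gamma_t$ is supported on the spurious factors, and $A$ is invertible. The variables $n,\epsilon,\xi$ are independent centered Gaussians, with $\xi$ standard. We observe $(h,y,t)$.

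We standardize each target, so that $\operatorname{Var}(\epsilon)=1-\|w_t\|^2>0$. The weights are collected in $m_t=w_t+\gamma_t$, and thus $w_t=C_tm_t$. Since $z-m_ty=n-w_ty$ is uncorrelated with $y$,
$$z\mid y,t\ \sim\ \mathcal N(y\,m_t,\ \Sigma_t),\qquad \Sigma_t=\Lambda_t-w_tw_t^\top. \tag{2}$$

As in Chen et al., $\sigma_s$ and $\sigma_o$ are fixed constants. The unknown parameters are $\psi=(A,c,m)$. Another parameter set $\psi'$ is *equivalent* to $\psi$ if it gives the same law of $(h,y)$ in every task. By (2), this means that $M=(A')^{-1}A$ satisfies
$$Mm_t=m_t',\qquad M\Sigma_tM^\top=\Sigma_t'\qquad\text{for all }t. \tag{3}$$

**Definition 3.1 (Identifying design).** The parameters $\psi$ are *strictly strongly identifiable* if $M$ is a permutation and scaling matrix for every equivalent $\psi'$. This property does not depend on $A$. A design is *identifying* if the property holds for Lebesgue-almost every $m$.

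The competitor $\psi'$ may have any design and any weights, including zero weights.

### 3.2 The Factorized Prior

The factorized prior of Chen et al. is (2) with $w_t$ replaced by zero. Their theorem assumes the following condition.

**(L)** There are $2d+1$ pairs $(y,t)$ at which the natural parameters of $\mathcal N(y\gamma_t,\Lambda_t)$ are affinely independent in $\mathbb R^{2d}$.

The last $d$ natural parameters are affine in $c_t$ and do not involve $y$. Hence (L) forces $s\ne1$ and forces the $c_t$ to span $\mathbb R^d$ affinely. In particular $T\ge d+1$, and no two of the *variance profiles* $(\lambda_{t,i})_t$ are proportional. We will use the classical criterion in the following form.

**Lemma 3.2.** *Let $M\Lambda_tM^\top=\Lambda_t'$ for all $t$, where $\Lambda_t$ and $\Lambda'_t$ are any positive diagonal matrices. If $M_{ij}\neq0$, then $(\lambda'_{t,i})_t$ is proportional to $(\lambda_{t,j})_t$.*

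*Proof.* Compare the $(i,j)$ entries in $M\Lambda_t\Lambda_1^{-1}=\Lambda_t'(\Lambda'_1)^{-1}M$. ∎

When $s=1$, no number of tasks identifies the factorized model. Indeed, every orthogonal $M$ satisfies (3) with a competitor whose factors are all spurious.

### 3.3 Identifiability Theory

Our main result characterizes the identifying designs of the exact model.

**Theorem 3.3 (Unequal variances).** *Let $s\neq1$. A design is identifying if and only if its $d$ role patterns are distinct. Hence an identifying design with $T$ tasks exists if and only if $T\ge\lceil\log_2d\rceil$.*

The proof is in Appendix B. Without a variance gap, identifiability survives at a higher cost.

**Theorem 3.4 (Equal variances).** *Let $s=1$. An identifying design with $T$ tasks exists if and only if $T\ge\lfloor d/2\rfloor+1$. For $T=\lfloor d/2\rfloor+1$, the design in which factor $i$ is causal in task $t$ exactly when $t\le i\le t+T-1$ is identifying.*

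The proof is in Appendix C. For $d=50$, the two theorems need 6 and 26 tasks respectively. Condition (L) needs at least 51 in the first case and is unsatisfiable in the second.

**Remark 3.5.** Both sufficiency proofs show that, for almost every $m$, the matrix $M$ is a signed permutation with $w'_t=Mw_t$. The roles and weights are therefore recovered too. It also follows that no factorized model reproduces the law of (1) for these weights, so the exact-fit hypothesis of Chen et al. fails there.

The same task counts hold for mixing by injective ReLU networks.

**Corollary 3.6.** *In (1), replace $Az$ by $f(z)$, where $f:\mathbb R^d\to\mathbb R^{d_x}$ is injective, continuous and piecewise affine with finitely many polyhedral pieces. Let $c$ be identifying. For almost every $m$, every such $f$, and every model $(f',c',m')$ of this form with the same observed laws, $(f')^{-1}\circ f$ is a permutation and scaling.*

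The proof is in Appendix D. The lower bounds carry over because linear maps belong to this class.

### 3.4 Explicit Recovery with Hidden Confounders

We now replace "almost every" by a rank condition, and enlarge the model. Suppose that the conditional covariance of $z$ is a positive definite matrix
$$\Sigma_t=\Lambda_t+L_t,$$
where $\Lambda_t$ is any positive diagonal matrix and $L_t$ is symmetric of rank $\rho$. The factorized model has $\rho=0$, and (2) with $w_t\ne0$ has $\rho=1$. Section 4.2 shows that hidden confounders give larger $\rho$.

Let the columns of $W_t\in\mathbb R^{d\times\rho}$ span the range of $L_t$. Put $R_{uv}=\Lambda_u\Lambda_v^{-1}$ and
$$\mathcal W_{tuv}=[\,W_t,\ R_{vu}W_t,\ W_v,\ R_{tu}W_v,\ R_{tu}W_u,\ R_{vu}W_u\,].$$

**Theorem 3.7.** *Assume that*

1. *no two variance profiles are proportional;*
2. *for each task $t$ there are tasks $u,v$ with $\operatorname{rank}[\mathcal W_{tuv},\mathcal W_{tvu}]=11\rho$.*

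*Suppose that $A\Sigma_tA^\top=A'(\Lambda'_t+L'_t)A'^\top$ for all $t$, with $\Lambda'_t$ positive diagonal and $L_t'$ symmetric of rank at most $\rho$. Then $(A')^{-1}A$ is a permutation and scaling matrix. Up to this ambiguity, $A$ can be computed from the matrices $A\Sigma_tA^\top$ by solving linear systems of polynomial size and one joint eigenvector problem.*

The proof is in Appendix E.

**Remark 3.8.** For $\rho=0$, assumption 2 is vacuous and (L) implies assumption 1. Theorem 3.7 therefore contains Theorem 3.8 of Chen et al.

### 3.5 Discussion of Model Assumptions

The positive results for linear mixing use only second moments of $(h,y)$. They hold for any uncorrelated noise variables with the stated variances. Gaussianity is used for the impossibility results and for Corollary 3.6.

The exceptional null sets in Theorems 3.3 and 3.4 may contain weights with zero entries. Theorem 3.7 permits zeros whenever its rank condition holds. For $s=1$ we determine the optimal number of tasks, but we do not classify all identifying designs. All statements concern population distributions.

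## 4 Examples

### 4.1 Exceptional Weights

The null set in Theorem 3.3 cannot be removed, even under (L).

**Proposition 4.1.** *Let $s<1$. For every design in which each task has both causal and spurious factors, there are weights, all nonzero, that are not strictly strongly identifiable. For some designs these weights satisfy (L).*

*Proof.* Let task $t$ have $k_t$ causal factors, and set $w_t=\sqrt{(1-s)/k_t}\;c_t$. Choose $\gamma_t$ constant on the spurious factors, with $\mathbf 1^\top m_t=0$. Then
$$\Sigma_t\mathbf 1=c_t+s(\mathbf 1-c_t)-(1-s)c_t=s\mathbf 1.$$
The reflection $M=I-\frac2d\mathbf 1\mathbf 1^\top$ thus commutes with each $\Sigma_t$ and fixes each $m_t$. It satisfies (3) with $(c',m')=(c,m)$, and it has no zero entry.

For the last claim, let factor $t$ be the only spurious factor of task $t\le d$, and add a task with spurious set $\{1,2\}$. The $d+1$ vectors $c_t$ are affinely independent, and $\gamma_1,\dots,\gamma_d$ form a basis. So (L) holds at the pairs $(0,t)$ for $t\le d+1$ and $(1,t)$ for $t\le d$. ∎

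This does not contradict Chen et al., whose theorem concerns data from the factorized model.

### 4.2 Confounded Tasks

Give each task hidden confounders $g\sim\mathcal N(0,I_{\rho-1})$. In (1), replace $n$ by $n+B_tg$ and $\epsilon$ by $\epsilon+\beta_t^\top g$, keeping $\operatorname{Var}(y)=1$. Then
$$L_t=B_tB_t^\top-\hat w_t\hat w_t^\top,\qquad \hat w_t=w_t+B_t(B_t^\top w_t+\beta_t).$$
We may take $W_t=[w_t,B_t]$ whenever this matrix has rank $\rho$.

**Proposition 4.2.** *Let $s\ne1$, $\rho\geq1$ and $d\ge48\rho$. Some design with $T=\lceil\log_2(d+1)\rceil$ tasks satisfies both assumptions of Theorem 3.7 for almost all $(w_t,B_t)_t$.*

*Proof.* We have $2^{T-1}\le d<2^T$. Choose $d$ distinct nonzero patterns, including all those with an odd number of ones. Distinct patterns have proportional profiles only when both are constant, so assumption 1 holds.

Assumption 2 asks that some polynomial minor be nonzero, so one choice of the $W_t$ suffices. Fix distinct $t,u,v$, and divide the factors into eight cells by their roles in these tasks. Each cell has at least $2^{T-4}>3\rho$ factors. Let each column of $W_t$, $W_u$ and $W_v$ be a sum of four coordinate vectors, one from each cell that is causal in its task. The cells are large enough for all $12\rho$ coordinate vectors to be distinct.

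In $[\mathcal W_{tuv},\mathcal W_{tvu}]$, a column of $W_t$ appears multiplied entrywise by $1$, $\lambda_v/\lambda_u$ and $\lambda_u/\lambda_v$. A column of $W_u$, on whose support $\lambda_u=1$, appears multiplied by $1$, $\lambda_t$, $\lambda_v$ and $\lambda_t/\lambda_v$. The case of $W_v$ is symmetric. Each list is linearly independent as a list of functions on $\{1,s\}^2$. The rank is therefore $(3+4+4)\rho$. ∎

## 5 Conclusion

We have found the exact number of tasks that identify linearly mixed causal and spurious factors under their true conditional law. It is $\lceil\log_2d\rceil$ when the two noise variances differ and $\lfloor d/2\rfloor+1$ when they agree. The dependence among causes, which the factorized prior discards, costs no additional tasks in the first case and makes identification possible in the second. Finite-sample behavior as the variance gap closes remains open.

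## A Tangent Spaces of Equivalent Models

We use these standard facts of semialgebraic geometry (van den Dries, 1998):

- Sets defined by quantified polynomial conditions are semialgebraic.
- A semialgebraic subset of a smooth semialgebraic manifold either has interior, or is null and nowhere dense.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on an open set is $C^1$ on a dense open subset.

We also use that a matrix with entries polynomial in $m$ attains its maximal rank for almost every $m$.

**Lemma A.1.** *Let $\Theta,\Theta'$ be smooth semialgebraic manifolds of equal dimension, and let $\Phi:\Theta\to\mathbb R^N$ and $\Phi':\Theta'\to\mathbb R^N$ be polynomial maps. Suppose that $d\Phi$ is injective almost everywhere. Then for almost every $\theta$, every $\theta'$ with $\Phi'(\theta')=\Phi(\theta)$ satisfies $\operatorname{Im}d\Phi'_{\theta'}=\operatorname{Im}d\Phi_\theta$.*

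*Proof.* The set of $\theta$ admitting a violating $\theta'$ is semialgebraic. If it is not null, there is a $C^1$ choice $\theta'=\chi(\theta)$ of violating points on some open set. Differentiating $\Phi=\Phi'\circ\chi$ gives $\operatorname{Im}d\Phi_\theta\subseteq\operatorname{Im}d\Phi'_{\chi(\theta)}$. Where $d\Phi_\theta$ is injective, the left side has dimension $\dim\Theta'$. The two images are then equal, a contradiction. ∎

We apply the lemma to each of the finitely many competing designs. In both applications, its conclusion is unchanged when the two mixing matrices are multiplied on the left by a common matrix. It therefore holds at the identity mixing matrix for almost every $m$.

Below we write $p\odot q=pq^\top+qp^\top$ and
$$V_t(Y)=(YC_t-C_tY)m_t=(I-C_t)Yw_t-C_tY\gamma_t. \tag{4}$$

## B Proof of Theorem 3.3

Suppose two factors share a pattern. A rotation $M$ by $\pi/4$ in their plane commutes with every $C_t$, so it satisfies (3) with $c'=c$ and $m'_t=Mm_t$. Distinct patterns are thus necessary, for every value of $s$.

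Now let $s\ne1$ and let the patterns be distinct. Since $d\ge5$, we have $T\ge3$. Define
$$\Phi_c(A,m)=(A\Sigma_tA^\top,\ Am_t)_{t\le T}.$$
For a tangent vector $(Y,\dot m)$ at $(I,m)$, put $x_t=Ym_t+\dot m_t$. Differentiating gives
$$d\Phi_c(Y,\dot m)=\big(F_t(Y)-(C_tx_t)\odot w_t,\ x_t\big)_t,\qquad F_t(Y)=Y\Lambda_t+\Lambda_tY^\top-V_t(Y)\odot w_t. \tag{5}$$

**Step 1: leaving out one task.** Let $\mathfrak g_r$ be the space of skew-symmetric matrices that commute with $C_t$ for all $t\neq r$. We claim that, for almost every $m$,
$$\{Y:\ F_t(Y)=0\text{ for all }t\ne r\}=\mathfrak g_r. \tag{6}$$
The inclusion $\supseteq$ holds for every $m$. The equations are polynomial in $m$, so it suffices to prove equality at one point.

Let $P$ be the set of factors that are causal in all tasks $t\neq r$. Distinctness gives $|P|\le2\le T-1$. Choose distinct tasks $t(p)\ne r$ for $p\in P$. Set $m_{t(p)}=\delta e_p$ for a small $\delta>0$, and set all other $m_t$ to zero. The $(i,j)$ entry of $F_t(Y)=0$ reads
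$$\lambda_{t,j}Y_{ij}+\lambda_{t,i}Y_{ji}=0,$$
with one exception. If $t=t(p)$ and $i$ is spurious in task $t$, the equation for the pair $\{i,p\}$ is
$$(1-\delta^2)Y_{ip}+sY_{pi}=0.$$

The system thus separates over pairs $\{i,j\}$. Considering only tasks $t\ne r$, there are three cases.

- The roles of $i$ and $j$ always agree, which includes $i=j$. Then $Y_{ij}=-Y_{ji}$.
- The ratio $\lambda_{t,i}/\lambda_{t,j}$ is not constant. The equations have rank two at $\delta=0$, and hence for small $\delta$. So $Y_{ij}=Y_{ji}=0$.
- The ratio is a constant other than one. Then one factor, say $j=p$, lies in $P$, and $i$ is always spurious. Task $t(p)$ gives the exceptional equation. Any task outside $\{r,t(p)\}$ gives $Y_{ip}+sY_{pi}=0$. So both entries vanish.

This proves (6).

**Step 2: the differential is injective.** If (5) vanishes, then $x_t=0$ and $F_t(Y)=0$ for all $t$. By (6), for almost every $m$ we get $Y\in\mathfrak g_1\cap\mathfrak g_2$. Then $Y$ commutes with every $C_t$, so it is diagonal by distinctness. Being skew-symmetric, it is zero, and then $\dot m=0$. Lemma A.1 therefore applies.

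Fix $m$ for which the conclusion of Lemma A.1 holds and (6) holds for all $r$. We also require that $m$ has no zero entry and that $\|w_t\|^2\ne1-s$ for all $t$. Only a null set is excluded. Take $A=I$, and let $\psi'$ be equivalent to $\psi$.

**Step 3: the regression weights agree.** Fix $r$, and put $w=w_r$ and $b=M^{-1}w_r'$. Consider the variation of $\psi'$ with $\dot m'_r=m'_r$ and all other components zero. Its image under $d\Phi_{c'}$ is $(-2bb^\top,m_r)$ in task $r$ and zero in the other tasks.

By Lemma A.1, this vector has the form (5). Hence $x_r=m_r$, the other $x_t$ vanish, and
$$F_t(Y)=0\quad(t\ne r),\qquad F_r(Y)=2(ww^\top-bb^\top). \tag{7}$$
By (6), $Y$ is skew-symmetric.

Let $\mathsf C$ and $\mathsf S$ be the causal and spurious sets of task $r$. Since $w_{\mathsf S}=0$, the $\mathsf{SS}$ block of $F_r(Y)$ vanishes, and (7) gives $b_{\mathsf S}=0$. The $\mathsf{SC}$ block of (7) then reads
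$$Y_{\mathsf{SC}}\big((1-s)I-w_{\mathsf C}w_{\mathsf C}^\top\big)=0.$$
The second factor is invertible, because $s\neq1$ and $\|w\|^2\ne1-s$. So $Y_{\mathsf{SC}}=0$, and $Y$ commutes with $C_r$. This gives $F_r(Y)=0$, and hence $b=\pm w$.

Since $r$ was arbitrary, (3) yields
$$w_t'=\pm Mw_t,\qquad M\Lambda_tM^\top=\Lambda_t'\qquad\text{for all }t. \tag{8}$$

**Step 4: $M$ is a signed permutation.** By Lemma 3.2, the nonzero entries of a row of $M$ lie in columns with proportional profiles. Two factors have proportional profiles only if one of them, $p$, is always causal and the other, $q$, is always spurious. If there is no such pair, every row has exactly one nonzero entry.

Otherwise, up to permutations, the invertible matrix $M$ is the direct sum of a diagonal matrix and a $2\times2$ block with columns $p,q$ and rows $i,j$. By Lemma 3.2, factors $i$ and $j$ have constant roles in $c'$.

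If both were causal, $w_1'$ and $m_1'$ would agree on $\{i,j\}$. Then $\pm w_1$ and $m_1$ would agree on $\{p,q\}$, which forces $m_{1,q}=0$. So one of them, say $i$, is spurious. Now $0=w'_{1,i}=\pm M_{ip}m_{1,p}$ gives $M_{ip}=0$, and hence $M_{iq}\ne0$. Next, $0=(M\Lambda_1M^\top)_{ij}=sM_{iq}M_{jq}$ gives $M_{jq}=0$.

Thus $M$ is a permutation and scaling matrix. As $m'_t=Mm_t$ has no zero entry, comparing supports in (8) shows that $c'$ is the corresponding permutation of $c$. Hence $w'_t=Mw_t$, and the second identity in (8) makes every scale $\pm1$.

Finally, $d$ distinct patterns exist exactly when $2^T\ge d$. ∎

## C Proof of Theorem 3.4

Let $s=1$. Call an orthogonal matrix $M$ *admissible* for $(c,m)$ if some design $c'$ satisfies
$$C'_tMm_t=MC_tm_t\qquad\text{for all }t. \tag{9}$$
Equivalently, $Mw_t$ and $M\gamma_t$ have disjoint supports for every $t$. This notion makes sense in every dimension and for all $m\in\mathbb R^{Td}$. It is unchanged by positive rescaling of any $w_t$ or $\gamma_t$. An admissible $M$ satisfies (3) with $m'_t=Mm_t$.

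### C.1 Covering Families

Each task has two *sides*: its causal set, carrying the vector $w_t$, and its spurious set, carrying $\gamma_t$. Write $f_H$ for the vector carried by a side $H$. We say that $Y$ *respects* $H$ if $Yf_H$ is supported in $H$. By (4), $V_t(Y)=0$ if and only if $Y$ respects both sides of task $t$.

A family of sides is *covering* if its members have centers $i(H)\in H$ such that every pair of distinct factors has the form $\{i(H),l\}$ with $l\notin H$. When $f_H=e_{i(H)}$, the only skew-symmetric matrix respecting a covering family is zero. The same therefore holds for almost every $m$.

**Lemma C.1.** *In any dimension, suppose that each side of task $r$ is omitted by some covering family. Then for almost every $m$, every orthogonal solution of (9) satisfies $C'_rM=MC_r$.*

*Proof.* Define $\Psi_c(O,m)=(OC_tm_t,\,Om_t)_t$ on $O(d)\times\mathbb R^{Td}$. Equation (9) says that $\Psi_{c'}(M^\top,Mm)=\Psi_c(I,m)$. For skew-symmetric $Y$ and $x_t=Ym_t+\dot m_t$, the differential at $(I,m)$ is
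$$d\Psi_c(Y,\dot m)=\big(V_t(Y)+C_tx_t,\ x_t\big)_t.$$
A covering family exists, so this map is injective for almost every $m$, and Lemma A.1 applies.

Put $\tilde C=M^\top C'_rM$ and $D=\tilde C-C_r$. For $x\in\mathbb R^d$, the competitor's variation $\dot m'_r=Mx$ has image $(\tilde Cx,x)$ in task $r$ and zero elsewhere. Hence some skew-symmetric $Y$ satisfies
$$V_t(Y)=0\quad(t\ne r),\qquad V_r(Y)=Dx.$$
Suppose that $Dx$ is supported in one side of task $r$. By (4), $Y$ then respects all sides except possibly one side of task $r$. So it respects a covering family, and $Y=0$ and $Dx=0$. The range of $D$ thus contains no nonzero vector supported in a single side of task $r$.

On the other hand, $C_rD^2=C_r-C_r\tilde CC_r=D^2C_r$. Since $D$ is symmetric, it has the same range as $D^2$, and this range is invariant under $C_r$. It is therefore spanned by vectors supported in single sides. So $D=0$. ∎

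### C.2 The Upper Bound

Adding tasks preserves identifiability, so take $T=\lfloor d/2\rfloor+1$ and the stated design. Then $T\geq3$ and $T<d<2T$.

**Step 1: equivalent models give admissible matrices.** Put $b_t=M^{-1}w'_t$. By (3),
$$N:=M^{-1}M^{-\top}-I=b_tb_t^\top-w_tw_t^\top\qquad\text{for all }t.$$
If $N\ne0$, its range has dimension at most two and contains every $w_t$. But factor $t$ is causal in task $t$, so $w_1,w_2,w_3$ are independent for almost every $m$. Hence $N=0$, so $M$ is orthogonal and $b_t=\pm w_t$.

Now $b_t=M^\top C'_tMm_t$ gives $b_t^\top m_t\ge0$, while $w_t^\top m_t=\|w_t\|^2$. So $b_t=w_t$, which is (9).

**Step 2: $M$ splits into two blocks.** Regard $\{1,\dots,d\}$ as a subset of $\mathbb Z_{2T}$, and let $H_j$ be its intersection with $\{j,\dots,j+T-1\}$. The sides of task $t$ are $H_t$ and $H_{t+T}$. For $i\ne l$, we cannot have both $l\in H_i$ and $i\in H_l$. So
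$$\{H_i:\ 1\le i\le d\},\quad\text{with center }i\text{ for }H_i, \tag{10}$$
is covering.

Since $d<2T$, this family does not use $H_{2T}=\{1,\dots,T-1\}\subset H_1$. Replacing $H_1$ by $H_{2T}$, with center 1, gives a covering family that omits $H_1$. The reflected family $\{H_{i-T+1}:1\le i\le d\}$, with centers $i$, is also covering, and it omits $H_{T+1}$.

Lemma C.1 gives $C_1'M=MC_1$. After permuting its rows, $M$ is block diagonal with blocks $\{1,\dots,T\}$ and $\{T+1,\dots,d\}$.

**Step 3: each block is a signed permutation.** Each block of $M$ is admissible for the restriction of $(c,m)$ to that block. Number the factors of a block $1,\dots,k$, where $k\le T$. For $1\le j<k$, task $j+1$ divides the block into $\{1,\dots,j\}$ and $\{j+1,\dots,k\}$.

The initial segments, centered at their last elements, form a covering family. So do the final segments, centered at their first elements. Lemma C.1 therefore applies within the block to each of the tasks $2,\dots,k$. Thus $M_{il}\ne0$ implies $c'_{t,i}=c_{t,l}$ for all these tasks. They distinguish the $k$ factors, so each row has exactly one nonzero entry. ∎

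### C.3 The Lower Bound

We use the mod 2 degree theorem (Milnor, 1965, §4). For a smooth map from a compact manifold without boundary to a connected manifold of the same dimension, the number of preimages has the same parity at all regular values.

Suppose that $c$ is identifying and $2T\le d$. Its patterns are distinct by the first paragraph of Appendix B. For almost every $m$, all admissible matrices are signed permutations. Deleting tasks with an empty side preserves both properties, so assume that there are none.

Let $\mathcal N_c$ be the set of pairs $(O,m)$ with $O\in O(d)$ and $\|w_t\|=\|\gamma_t\|=1$ for all $t$, modulo the free action $(O,m)\mapsto(OE,Em)$ of diagonal sign matrices $E$. It is a compact manifold without boundary, of dimension $\binom d2+T(d-2)$. Let $\mathcal V$ be the manifold of orthonormal pairs in $\mathbb R^d$, which is connected and has dimension $2d-3$. Define
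$$\pi_c:\mathcal N_c\to\mathcal V^T,\qquad \pi_c[O,m]=(Ow_t,O\gamma_t)_t.$$

Let $Z\subset\mathcal N_c$ consist of the points where $m$ has a zero entry or has an admissible matrix that is not a signed permutation. By scale invariance and semialgebraicity, $Z$ is null and nowhere dense.

Suppose that $[O,m]\notin Z$ and $\pi_{c'}[O',m']=\pi_c[O,m]$ for some design $c'$. Then $O'^\top O$ is admissible, so it is a signed permutation. Comparing supports shows that
$$c'\text{ is obtained from }c\text{ by this permutation of the factors.} \tag{11}$$
If $c'=c$, distinctness forces the permutation to be trivial, and $[O',m']=[O,m]$. So each point outside $Z$ is the only preimage of its image under $\pi_c$.

In particular, $\pi_c$ is injective on an open set disjoint from $Z$. By the constant rank theorem, its differential is injective at some $\theta\notin Z$. Hence
$$0\ge\dim\mathcal N_c-\dim\mathcal V^T=(d-1)(d/2-T),$$
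so $d=2T$ and $T\ge3$. Now $\pi_c(\theta)$ is a regular value with exactly one preimage. A point outside the image would be a regular value with none. By the degree theorem, $\pi_c$ is surjective.

Consider the design with sides $H_t,H_{t+T}$ from Section C.2, now with $d=2T$. Its patterns form a nonempty proper subset of $\{0,1\}^T$, because $2T<2^T$. Exchanging the two sides in some of the tasks translates this subset modulo 2. Translations act transitively, so the subset has at least two different translates. Choose such a design $c'$ whose set of patterns differs from that of $c$.

The family (10) is covering for $c'$. If $(Y,\dot m)$ lies in the kernel of $d\pi_{c'}$ at $O=I$, then $Yf_H=-\dot f_H$ for every side $H$, so $Y$ respects every side. Therefore $d\pi_{c'}$ is invertible at the point with $f_{H_i}=e_i$, and the image of $\pi_{c'}$ contains an open set.

Since $\pi_c$ is surjective and $\pi_c(Z)$ is null, this open set contains $\pi_c[O,m]$ for some $[O,m]\notin Z$. This contradicts (11). ∎

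## D Proof of Corollary 3.6

The characteristic function of the observation noise never vanishes. So $(f(z),y)$ and $(f'(z'),y')$ have the same law in each task. The images of $f$ and $f'$ are finite unions of polyhedra, hence closed, and both equal the support of $f(z)$. Thus $\phi=(f')^{-1}\circ f$ is a bijection of $\mathbb R^d$, and $(\phi(z),y)$ has the law of $(z',y')$.

If $Q$ and $Q'$ are pieces of $f$ and $f'$, then $\phi$ is affine on the polyhedron $Q\cap f^{-1}(f'(Q'))$. These finitely many polyhedra cover $\mathbb R^d$, so the union of their interiors is dense. On one such interior, write $\phi(z)=Mz+a$, where $M$ is invertible by injectivity. The joint densities satisfy
$$p_t(z,y)=|\det M|\,p'_t(Mz+a,y)$$
on an open set, and hence everywhere by analyticity. Comparing moments gives $a=0$ and (3). For almost every $m$, the matrix $M$ is therefore a permutation and scaling.

If $M_1$ and $M_2$ arise from two pieces, then $M_2^{-1}M_1$ is a permutation and scaling that fixes $m_1$ and $m_2$. For almost every $m$, all entries are nonzero and the ratios $m_{1,i}/m_{2,i}$ are distinct. This forces $M_1=M_2$. So $f(z)=f'(Mz)$ for a single $M$ on a dense set, and everywhere by continuity. ∎

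## E Proof of Theorem 3.7

For $\rho=0$, only Step 4 is needed, so let $\rho\geq1$. Every construction below is equivariant under a change of basis, so we take $A=I$. The competitor gives a second decomposition $\Sigma_t=\tilde\Lambda_t+\tilde L_t$, with $\tilde\Lambda_t=A'\Lambda'_tA'^\top$. Both $\Lambda_t\Lambda_u^{-1}\Lambda_v$ and $\tilde\Lambda_t\tilde\Lambda_u^{-1}\tilde\Lambda_v$ are symmetric. We use $W_t$ also for its column space.

**Step 1: a commutator.** The matrix
$$K_{tuv}=\Sigma_t\Sigma_u^{-1}\Sigma_v-\Sigma_v\Sigma_u^{-1}\Sigma_t$$
is determined by the data. Put
$$E=\Sigma_u^{-1}-\Lambda_u^{-1}=-\Lambda_u^{-1}L_u\Sigma_u^{-1}=-\Sigma_u^{-1}L_u\Lambda_u^{-1}.$$
It is symmetric of rank $\rho$, with range $\Lambda_u^{-1}W_u=\Sigma_u^{-1}W_u$. We have
$$\Sigma_t\Sigma_u^{-1}\Sigma_v=\Lambda_t\Lambda_u^{-1}\Lambda_v+L_t\Lambda_u^{-1}\Sigma_v+\Lambda_t\Lambda_u^{-1}L_v+\Sigma_tE\Sigma_v.$$
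Write rank factorizations of the last three terms as $P_kQ_k^\top$ for $k=1,2,3$. Then
$$K_{tuv}=\sum_{k=1}^3\big(P_kQ_k^\top-Q_kP_k^\top\big)=GJG^\top,\qquad G=[P_1,Q_1,P_2,Q_2,P_3,Q_3], \tag{12}$$
with $J$ invertible. The six blocks of $G$ have column spaces
$$W_t,\quad \Sigma_v\Lambda_u^{-1}W_t,\quad R_{tu}W_v,\quad W_v,\quad \Sigma_t\Lambda_u^{-1}W_u,\quad \Sigma_v\Lambda_u^{-1}W_u. \tag{13}$$
Since $\Sigma_t-\Lambda_t$ and $\Sigma_v-\Lambda_v$ have ranges $W_t$ and $W_v$, the sum of these spaces is the column space of $\mathcal W_{tuv}$.

**Step 2: recovering $W_t$.** Take $u,v$ from assumption 2. The matrices $\mathcal W_{tuv}$ and $\mathcal W_{tvu}$ share the block $W_t$. So each has rank $6\rho$, and their column spaces intersect exactly in $W_t$. By (12), both commutators have rank $6\rho$, and
$$W_t=\operatorname{Im}K_{tuv}\cap\operatorname{Im}K_{tvu}. \tag{14}$$

The competitor has a factorization (12) with a matrix $\tilde G$ of at most $6\rho$ columns. It must therefore have exactly $6\rho$ columns, and they span $\operatorname{Im}K_{tuv}$. The same holds with $u$ and $v$ exchanged. So $\tilde L_t$ has rank $\rho$ and its range lies in (14). Thus $\operatorname{Im}\tilde L_t=W_t$ for every $t$.

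**Step 3: recovering $L_t$.** Let $U$ be the sum of all the spaces in (13) except the second. Using $\Lambda_u^{-1}W_u=\Sigma_u^{-1}W_u$ and $\Sigma_t\Sigma_u^{-1}-R_{tu}=L_t\Lambda_u^{-1}+\Sigma_tE$, we obtain
$$U=W_t+W_v+\Sigma_t\Sigma_u^{-1}(W_u+W_v)+\Sigma_v\Sigma_u^{-1}W_u.$$
So $U$ is determined by the data and is the same for both decompositions.

For $\zeta\perp U$ we have $E\Sigma_v\zeta=0$, and (12) gives
$$K_{tuv}\zeta=L_t\Lambda_u^{-1}\Sigma_v\zeta=L_t\Sigma_u^{-1}\Sigma_v\zeta. \tag{15}$$
The outer equality is a linear system for a symmetric matrix $L_t$ with range in $W_t$. By the same argument, $\tilde L_t$ solves it too.

Let $N$ be the difference of two such solutions. Then $N\Lambda_u^{-1}\Sigma_v\zeta=0$ for all $\zeta\perp U$. So the range of $\Sigma_v\Lambda_u^{-1}N$ lies both in $U$ and in the second space of (13). These intersect trivially, because $G$ has full column rank. Hence $N=0$ and $\tilde L_t=L_t$.

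**Step 4: recovering $A$.** We now have $A'\Lambda'_tA'^\top=\Lambda_t$ for all $t$. Lemma 3.2 and assumption 1 show that $(A')^{-1}$ is a permutation and scaling matrix.

In the original basis, (14) and (15) compute $AL_tA^\top$, and hence $A\Lambda_tA^\top$. By assumption 1, the columns of $A$ are, up to scale, the only common eigenvectors of the matrices $(A\Lambda_tA^\top)(A\Lambda_1A^\top)^{-1}$. ∎
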